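# Partial Least Squares and the Limits of Forecast Combination in Gaussian Panels

Claude

*Autonomous unpublished manuscript*

JEL classification: C22, C53, C55

**Abstract**

We ask how well one can forecast by adding up any number of models that each use at most $k$ of $N$ predictors. The models may be nonlinear, and the weight of a model may depend on its own predictors and on the target series. We first show that, on every data set, $k$-factor partial least squares (PLS) regression is the least squares combination of $k$ determinant-weighted averages of subset regressions, of sizes $1,\dots,k$. The other results concern $T$ independent Gaussian observations and treat all rotations of the predictors alike. For any covariance matrix, no combination of $k$-predictor models has a smaller worst-case mean squared forecast error than population PLS with $k$ factors. The main result takes $k$ fixed, $N$ proportional to $T$, and the eigenvalues and the error variance bounded away from zero and infinity. It determines the smallest forecast error of such combinations, both on average and in the worst case over rotations, to within $O(T^{-1/4})$. This error is the value of an explicit $k$-dimensional quadratic problem. It is attained, without knowledge of the parameters, by a hold-out regression on the first $k$ PLS factors.

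Key words: forecast combination, partial least squares, subset regression, weak factors, minimax forecasting

## 1 Introduction

A forecaster with hundreds of indicators can proceed in two ways. She can estimate one model that digests the whole panel, or she can estimate many small models and pool their forecasts. The second route goes back to Bates and Granger (1969) and has a strong empirical record (Stock and Watson (2004)). It has since been extended from single-predictor models to all regressions of a given size (Elliott *et al.* (2013)) and to random subsets (Boot and Nibbering (2019)). This literature evaluates particular pooling schemes. It does not say how much the best possible scheme could extract from models of a given size.

Groen and Kapetanios (2009) suggest where to look. Building on Garthwaite (1994), they observe that an average of single-predictor forecasts is a restricted form of one-factor PLS regression, and they propose PLS as the framework that unifies the data-rich methods. Their link stops at one predictor and one factor. It also leaves open whether a cleverer combination would beat PLS.

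This paper shows that the size of the models in a combination and the number of PLS factors are, in a precise sense, the same resource. Theorem 1 is an identity: the space of the first $k$ PLS factors is spanned by $k$ averages of subset regressions, of sizes $1,\dots,k$. Theorem 2 shows that, in a Gaussian panel with factors of any strength, no combination of $k$-predictor models beats population $k$-factor PLS uniformly over rotations of the predictors. Theorem 3 is the main result. It treats weak factors and $N$ proportional to $T$, where estimation error does not vanish. There we compute the optimal forecast error over all combinations of $k$-predictor models, linear or not, and show that the first $k$ PLS factors attain it. The spectrum of the predictors is arbitrary within fixed bounds, so the number of weak factors is unrestricted.

Existing theory for PLS studies consistency and the number of factors required (Chun and Keleş (2010), Kelly and Pruitt (2015), Ahn and Bae (2022)). The closest work on the attainability side is Lu *et al.* (2026). They fit the coefficients on the PLS factors by leave-one-out validation and reach the best risk *within the PLS space*. Lecoiu *et al.* (2026) find the best spectral shrinkage rule for spiked covariances. Our lower bound concerns a class of forecasts that need not be linear, spectral or rotation invariant.

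That bound is related to work on restricted estimators in high dimensions. Celentano *et al.* (2020) bound the error of first-order algorithms. Schramm and Wein (2022) and Montanari and Wein (2025) do so for low-degree polynomials in planted and rank-one models. Kunisky (2025) studies sums of functions of few coordinates in testing problems. We borrow from this literature the idea that expansions along paths govern such classes. What is new here, to our knowledge, is an exact answer for each model size $k$ and a general unknown covariance matrix, together with its identification with PLS.

Three restrictions apply to Theorems 2 and 3. The observations are Gaussian and serially independent. The forecaster has no prior information on the orientation of the predictors, such as sparsity. The weight of a model may not depend freely on predictors outside that model.

Section 2 describes the two classes of forecasts and Section 3 gives the theory. Section 4 solves a one-factor example and Section 5 concludes. The theorems are proved in the appendices.

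## 2 Two Approaches to Forecasting with Many Predictors

We work with the forecasting equation

$$y_t=\alpha'x_t+\epsilon_t,\qquad t=1,\dots,T+1, \tag{1}$$

where $x_t$ is $N\times1$ and all variables have mean zero. The forecaster observes $y=(y_1,\dots,y_T)'$, $X=(x_1,\dots,x_T)'$ and $x_{T+1}$. Write $S=X'X/T$ and $s=X'y/T$. For $J\subset\{1,\dots,N\}$, let $X_J$ contain the columns in $J$.

*Forecast Combinations*

A **$k$-variable combination** is a forecast of the form

$$g=\sum_{|J|\le k}g_J(y,X_J,x_{T+1,J}). \tag{2}$$

The $g_J$ are arbitrary measurable functions with finite second moments under the models considered. Each absorbs both a small model and its weight. The class contains complete subset regressions, averages of nonlinear small models, and schemes in which each model receives an unnormalized weight based on its own fit or forecast record. Weights may be negative and arbitrarily large.

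Some restriction on the weights is unavoidable. With weights that depend freely on the whole panel, $N$ single-predictor forecasts reproduce every linear forecast. Schemes with a common normalizing constant, or with a few estimated coefficients, are covered by our asymptotic bounds whenever they are within $o(1)$ in mean square of some forecast (2).

*Partial Least Squares*

Let $\mathcal K_k(S,s)=\operatorname{span}\{s,Ss,\dots,S^{k-1}s\}$. The $k$-factor PLS estimate $\hat\alpha_k$ minimizes $|y-Xb|^2$ over $b\in\mathcal K_k(S,s)$ (Helland (1988)), and $\hat\alpha_0=0$. The weight vectors of the first $k$ PLS factors form a basis of this space.

With $\Sigma=E x_tx_t'$ and $\gamma=Ex_ty_t$, the population counterpart has error variance

$$\sigma_k^2=\min_{b\in\mathcal K_k(\Sigma,\gamma)}E(y_t-b'x_t)^2 .$$

## 3 PLS Regression as the Frontier of Forecast Combination

### 3.1 An Exact Link

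Let $\hat\alpha_J$ be the least squares coefficient in the regression of $y$ on $X_J$, padded with zeros. For $1\le j\le\operatorname{rank}X$, define the pool of size $j$ by

$$\bar\alpha_j=\frac{\sum_{|J|=j}\det(S_{JJ})\,\hat\alpha_J}{\sum_{|J|=j}\det(S_{JJ})}, \tag{3}$$

where singular subsets are omitted. The determinant discounts subsets of nearly collinear predictors, as in the dilution priors of George (2010). With standardized predictors, $\bar\alpha_1$ is the equal-weighted average of the single-predictor regressions.

**Theorem 1** *For every data set with $s\ne0$ and every $k\le\operatorname{rank}X$:*

*(i) The vectors $\bar\alpha_1,\dots,\bar\alpha_k$ span $\mathcal K_k(S,s)$. Hence $k$-factor PLS is the least squares regression of $y$ on the $k$ pooled fits $X\bar\alpha_1,\dots,X\bar\alpha_k$.*

*(ii) The pool $\bar\alpha_k$ is a convex combination of $\hat\alpha_0,\dots,\hat\alpha_k$.*

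**Proof:** See Appendix A.

Part (i) says that PLS is a forecast combination in the sense of Granger and Ramanathan (1984), for any number of factors. Bayesian ridge regression is a mixture of the zero forecast and the pools (3) (Leamer and Chamberlain (1976)). By part (ii), it too is a convex combination of PLS forecasts.

**Remark 1** *Suppose that $\|S\|$ is bounded and $\operatorname{tr}S$ is of order $N$. Formula (A.1) then shows that each pool of fixed size is proportional to $s$ up to a relative error $O(1/N)$. A nonnegative mixture of such pools is therefore asymptotically a rescaled one-factor PLS forecast. The later PLS factors are recovered from differences between pools.*

### 3.2 A Bound for Factors of Any Strength

**Assumption 1** *The vectors $(y_t,x_t')'$, $t=1,\dots,T+1$, are independent draws from a mean-zero Gaussian distribution. The matrix $\Sigma$ is positive definite, $Ey_t^2=1$, and $\sigma^2=1-\gamma'\Sigma^{-1}\gamma>0$.*

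For an orthogonal matrix $U$, let $\mathrm{MSFE}_U(g)=E(y_{T+1}-g)^2$ in the model with parameters $(U\Sigma U',U\gamma)$. Let $dU$ denote the uniform (Haar) distribution.

**Remark 2** *These rotated models share the strength of every factor and its relevance for the target. They differ only in how the factors load on individual series. Our lower bounds allow $g$ to be designed with full knowledge of $(\Sigma,\gamma)$, but not of $U$. A design with i.i.d. Gaussian loadings, white idiosyncratic noise and i.i.d. Gaussian $\alpha_i$ is rotation invariant. Cases I and III in the Monte Carlo study of Groen and Kapetanios (2009) are of this kind.*

The following forecast uses no knowledge of the parameters. It takes the PLS factors from one part of the sample and their coefficients from another.

**Algorithm 1**

1. Set $T_0=\lceil\sqrt T\rceil$. Compute the weights of the first $k$ PLS factors from the first $T-T_0$ observations.
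2. Use these weights to form the $k$ factors for the last $T_0$ observations, and regress the target on them.
3. Apply the fitted regression to $x_{T+1}$.

**Theorem 2** *Let Assumption 1 hold.*

*(i) For all $N$, $T$ and $k$, every $k$-variable combination satisfies $\sup_U\mathrm{MSFE}_U(g)\ge\sigma_k^2$.*

*(ii) Suppose that $\mathcal K_k(\Sigma,\gamma)$ has dimension $k$, and let $\theta$ be the minimum of $b'\Sigma b/b'b$ over it. Suppose that $\tau=\operatorname{tr}\Sigma/\|\Sigma\|\le T$ and $T\ge4(k+1)^2$. Then some $k$-variable combination, and also Algorithm 1, satisfy*

$$\sup_U\mathrm{MSFE}_U\le\sigma_k^2+C\sqrt{\tau/T},$$

*where $C$ depends only on $k$ and $\|\Sigma\|/\theta$.*

**Proof:** See Appendix B.

Consider $r$ strong factors and bounded idiosyncratic eigenvalues. Suppose that the $r$ leading eigenvalues of $\Sigma/N$ have distinct positive limits, and that each factor explains a positive limiting share of the target's variance. Then $\tau$ is bounded. For $k\le r$ so is $\|\Sigma\|/\theta$, because the moments $\gamma'\Sigma^j\gamma/N^{j+1}$ converge to those of a measure with $r$ positive atoms. The two bounds in Theorem 2 therefore meet as $N,T\to\infty$.

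### 3.3 The Exact Frontier under Weak Factors

When the factors are weak and $N$ is comparable to $T$, the bound $\sigma_k^2$ is too optimistic, since it ignores estimation error.

**Assumption 2** *For some $M\ge2$, the eigenvalues of $\Sigma$ and the ratio $N/T$ lie in $[1/M,M]$, and $\sigma^2\ge1/M$.*

Let $\Omega=\Sigma-\gamma\gamma'$ be the covariance of $x_t$ given $y_t$. Denote its eigenvalues by $\omega_1,\dots,\omega_N$, and let $\gamma_i$ be the coordinates of $\gamma$ in its eigenbasis.

For a polynomial $f$, let $f[a_0,\dots,a_m]$ be its divided difference. Thus $f[a]=f(a)$ and

$$f[\dots,a,\dots]-f[\dots,b,\dots]=(a-b)\,f[\dots,a,b,\dots]. \tag{4}$$

Divided differences of $f$ are polynomials, so they are also defined at repeated arguments. For $\deg f<k$, set

$$\|f\|_T^2=\sum_{m=0}^{k-1}\ \sum_{i_0,\dots,i_m=1}^N f[\omega_{i_0},\dots,\omega_{i_m}]^2\,\Big(\prod_{a=0}^{m-1}\frac{\omega_{i_a}^2}{T}\Big)\Big(\omega_{i_m}\gamma_{i_m}^2+\frac{\omega_{i_m}^2}{T}\Big), \tag{5}$$

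and define

$$V_k=\min_{\deg f<k}\Big\{\big(1-\gamma'f(\Omega)\gamma\big)^2+\|f\|_T^2\Big\}. \tag{6}$$

This is a quadratic problem in $k$ unknowns. If all terms containing $1/T$ are dropped, its value is $\sigma_k^2$. The terms containing $1/T$ are the price of estimation.

**Theorem 3** *For each $k\ge1$ there is a constant $c$, depending only on $k$, such that the following holds under Assumptions 1–2 whenever $T\ge M^c$.*

*(i) Every $k$-variable combination satisfies*

$$\int\mathrm{MSFE}_U(g)\,dU\ \ge\ V_k-M^cT^{-1/4}.$$

*(ii) There is a $k$-variable combination $x_{T+1}'\hat b$, with $\hat b\in\mathcal K_k(S,s)$, such that $\mathrm{MSFE}_U\le V_k+M^c/T$ for every $U$.*

*(iii) Algorithm 1 satisfies $|\mathrm{MSFE}_U-V_k|\le M^cT^{-1/2}$ for every $U$. Its mean squared distance from a $k$-variable combination is at most $M^cT^{-1/2}$.*

**Proof:** See Appendices C and D.

Thus $V_k$ is asymptotically both the minimax error and the optimal average error of $k$-variable combinations. The remainders are polynomial in $M$. The conclusion therefore extends to factor strengths, and to ratios $N/T$ or $T/N$, that grow like a sufficiently small power of $T$.

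The idea behind part (i) is as follows. To exploit a chain of correlations running from the target through several predictors, a forecast must respond to every link in the chain. We measure these responses by expected derivatives along paths of predictors. A sum of $k$-predictor models cannot respond to a path through $k+1$ observed series, and after a random rotation it barely responds to a path through $k+1$ eigenvectors. Ignorance of $U$ forces the responses to obey the recursion (4) approximately. They are therefore close to the divided differences of a polynomial of degree below $k$. Each response costs variance, and (5) adds up these costs.

**Remark 3** *For $k=1$, (6) gives*

$$V_1=1-\frac{|\gamma|^4}{\gamma'\Sigma\gamma+\operatorname{tr}\Omega^2/T}.$$

*Under Assumptions 1–2, no combination of single-predictor models, however nonlinear, does asymptotically better on average over rotations than a rescaled one-factor PLS forecast.*

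## 4 An Illustration

**Corollary 1** *Let $\Sigma=I+(\lambda-1)\ell\ell'$ with $|\ell|=1$, and let $\gamma$ be proportional to $\ell$. Fix $\lambda>0$ and $R^2=1-\sigma^2\in(0,1)$, and let $N/T\to\kappa\in(0,\infty)$. Then $V_k\to W_k/(W_k+\lambda^2R^4)$, where*

$$W_1=\lambda^2R^2\sigma^2+\kappa,\qquad W_{k+1}=\lambda^2R^2\sigma^2+\frac{\kappa W_k}{W_k+(1-\lambda\sigma^2)^2}.$$

**Proof:** Here $|\gamma|^2=\lambda R^2$. The matrix $\Omega$ has eigenvalue $\lambda\sigma^2$ along $\ell$ and eigenvalue one elsewhere. Let $h_m=f[1,\dots,1,\lambda\sigma^2]$, with $m$ ones. Then $h_0,\dots,h_{k-1}$ are free coordinates for $f$, and $h_k=0$. By (4), the limit of (5) is

$$\sum_{m<k}\kappa^m\Big\{\lambda^2R^2\sigma^2h_m^2+\kappa\big(h_m+(1-\lambda\sigma^2)h_{m+1}\big)^2\Big\}.$$

Minimizing successively over $h_{k-1},\dots,h_1$ leaves $W_kh_0^2$. It remains to minimize $(1-\lambda R^2h_0)^2+W_kh_0^2$. ∎

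If $\lambda\sigma^2=1$, the predictors are uncorrelated given the target, and $W_k$ does not depend on $k$. Larger models then add nothing.

If $\lambda=1$, there is no factor at all. The best attainable out-of-sample $R^2$, namely $\rho_k=1-\lim V_k$, obeys

$$\rho_0=0,\qquad\rho_{k+1}=\frac{R^4}{R^2+\kappa(1-\rho_k)}. \tag{7}$$

This is the state evolution of Bayesian approximate message passing for a Gaussian prior (see Celentano *et al.* (2020)). Its limit is the performance of optimally tuned ridge regression (Dicker (2016)). Each additional predictor per model thus buys exactly one step of the recursion. Table 1 shows that larger models help even though the predictors are uncorrelated in the population.

Table 1: Best limiting out-of-sample $R^2$ of $k$-variable combinations, $\Sigma=I$

| $R^2$ | $N/T$ | $k=1$ | $k=2$ | $k=3$ | Bayesian regression |
|---|---|---|---|---|---|
| 0.5 | 0.25 | 0.333 | 0.375 | 0.381 | 0.382 |
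| 0.5 | 1 | 0.167 | 0.188 | 0.190 | 0.191 |
| 0.9 | 0.5 | 0.579 | 0.729 | 0.782 | 0.817 |

*Notes:* The entries are computed from (7). The last column is the limit as $k\to\infty$.

## 5 Conclusions

On any data set, the $k$-factor PLS space is generated by averages of regressions with at most $k$ predictors. In Gaussian panels of unknown orientation, this space is asymptotically as good as any sum of $k$-predictor models. We have shown this for distinct strong factors, with $k$ at most their number, and for arbitrary weak factor structures with $N$ proportional to $T$. In those settings a forecaster can replace a search over pooling schemes for some $N^k$ models by one regression on $k$ factors.

We have not determined the exact frontier for serially dependent data or for all intermediate factor strengths. Theorem 2(i) remains a valid lower bound at every strength, but it need not be sharp.

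# Appendices

## A Proof of Theorem 1

Let $e_j=\sum_{|J|=j}\det S_{JJ}$, so that $\det(I+tS)=\sum_je_jt^j$. Differentiating with respect to $S$ gives

$$t\det(I+tS)(I+tS)^{-1}=\sum_{j\ge1}t^j\sum_{|J|=j}\operatorname{adj}(S_{JJ}),$$

with each adjugate padded by zeros. Such sums of adjugates are familiar from volume sampling (Rodomanov and Kropotov (2020)).

If $S_{JJ}$ is nonsingular, then $\operatorname{adj}(S_{JJ})s_J=\det(S_{JJ})\hat\alpha_J$. Otherwise this vector is zero, because $s_J$ lies in the range of $S_{JJ}$. Comparing powers of $t$ yields

$$\bar\alpha_j=e_j^{-1}\sum_{i=0}^{j-1}(-1)^ie_{j-1-i}\,S^is. \tag{A.1}$$

The coefficient of $S^{j-1}s$ is nonzero, which proves (i).

By (A.1), $\bar\alpha_k$ is equivariant under rotations of the predictors, as is PLS. We may therefore choose the coordinates. Let $n$ be the largest dimension of the spaces $\mathcal K_j(S,s)$. Take an orthonormal basis whose first $j$ vectors span $\mathcal K_j(S,s)$ for each $j\le n$. In this Lanczos basis, $s$ is supported on the first coordinate, and $S$ is the direct sum of an $n\times n$ tridiagonal block and another block.

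For a nonsingular $J$ with $|J|=k$, let $l\le n$ be the largest integer with $\{1,\dots,l\}\subset J$. The other predictors in $J$ are orthogonal to $y$ and to the first $l$ predictors. Hence $\hat\alpha_J=\hat\alpha_l$ with $l\le k$, and (3) gives (ii). ∎

## B Proof of Theorem 2

(i) We adapt the tridiagonal construction of optimization lower bounds (Nemirovsky and Yudin (1983)). Use the Lanczos basis of $(\Sigma,\gamma)$ as the base model. Consider the $2^N$ rotations that change the signs of predictors.

Average $g$ over these sign changes, and call the result $\tilde g=\sum_J\tilde g_J$. By convexity, the error of $\tilde g$ in the base model is at most $\sup_U\mathrm{MSFE}_U(g)$. Each $\tilde g_J$ is unchanged when a predictor changes sign at all dates.

Let $b_J'x_{T+1}$ be the linear projection of $\tilde g_J$ on $x_{T+1}$. By Gaussianity and independence over time, $b_J$ is supported on $J$, where it equals $\Sigma_{JJ}^{-1}E[x_{T+1,J}\,\tilde g_J]$.

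Suppose that $J$ contains an index above $k$. Since $|J|\le k$, it omits some $l\le k$. The predictors in $J$ with index above $l$ are independent of the target and of those with index below $l$. Changing all their signs preserves both the joint law and $\tilde g_J$. Their covariances with $\tilde g_J$ therefore vanish. Since $\Sigma_{JJ}$ is block diagonal, so do their entries in $b_J$.

It follows that $b=\sum_Jb_J$ is supported on the first $k$ coordinates. The error of $\tilde g$ is at least $\sigma^2+(b-\alpha)'\Sigma(b-\alpha)$. If $\mathcal K_k(\Sigma,\gamma)$ has dimension $k$, it contains $b$, and this error is at least $\sigma_k^2$. Otherwise $\sigma_k^2=\sigma^2$ and the claim is immediate.

(ii) Rescale so that $\|\Sigma\|=1$. The population PLS coefficient is $q(\Sigma)\gamma$, where $1-xq(x)=\prod_{i\le k}(1-x/\theta_i)$. Here the $\theta_i\ge\theta$ are the eigenvalues of $\Sigma$ compressed to $\mathcal K_k(\Sigma,\gamma)$. The coefficients of $q$ are thus bounded in terms of $k$ and $\theta$.

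The forecast $x_{T+1}'q(S)s$ is a $k$-variable combination, since each of its monomials involves at most $k$ predictors. Its error does not depend on $U$.

Koltchinskii and Lounici (2017) show that, for Gaussian data and $p\ge1$,

$$(E\|S-\Sigma\|^p)^{1/p}\le C_p\|\Sigma\|\max\{\sqrt{\tau/T},\,\tau/T\}.$$

Applied to $(y_t,x_t')'$, this also bounds $|s-\gamma|$. Hence $E|q(S)s-q(\Sigma)\gamma|^2\le C\tau/T$, which gives the bound for this combination.

For Algorithm 1, let $L^*$ be the smallest conditional mean squared error over the PLS space of the first $T-T_0$ observations. Given those observations, step 2 is a Gaussian regression with $k$ regressors. Therefore

$$\mathrm{MSFE}_U=\Big(1+\frac{k}{T_0-k-1}\Big)EL^*. \tag{B.1}$$

The bound just proved, applied with $T-T_0$ observations, controls $EL^*$. ∎

## C Proof of Theorem 3(i)

In Appendices C and D, the letter $C$ and the constants in $O(\cdot)$ are powers of $M$ with exponents depending only on $k$. We take $T$ larger than a sufficiently high such power. Put $\delta=T^{-1/4}$.

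Since $\sigma^2\Sigma\preceq\Omega\preceq\Sigma$, we have $M^{-2}\le\omega_i\le M$. Also $|\gamma|^2\le M$. Choose the base model so that $\Omega$ is diagonal. Then $x_t=\gamma y_t+w_t$, where $w_t\sim N(0,\Omega)$ is independent of $y_t$.

**Step 1: Reduction to an invariant forecast.**

The event $\big||y|^2/T-1\big|>\delta$ has probability at most $2T^{-1/2}$, and $V_k\le1$. It therefore suffices to prove the bound conditionally on each $y$ outside this event. All expectations in this appendix are conditional on such a $y$. We may assume that the conditional average error is at most one.

Let $Z$ be the $(T+1)\times N$ array of predictors in the base model. Put

$$g^U(Z)=g(ZU'),\qquad\bar g=\int g^U\,dU.$$

Then $E\bar g^2\le\int E(g^U)^2\,dU\le4$, and $\bar g$ is rotation invariant. By convexity, its error is at most the average error of $g$.

Given $X$, project $\bar g$ linearly on $x_{T+1}$, with coefficient $b=\Sigma^{-1}E[x_{T+1}\bar g\mid X]$. This does not increase the error, so

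$$\int E(y_{T+1}-g^U)^2\,dU\ \ge\ (1-\gamma'Eb)^2+E\,b'\Omega b. \tag{C.1}$$

**Step 2: Path derivatives.**

Let $\nabla_i$ be the gradient with respect to column $i$ of $X$, and let $\partial_i$ be the derivative with respect to $x_{T+1,i}$. Define

$$D_i=y'\nabla_i,\qquad D_{ij}=\nabla_i'\nabla_j,\qquad\partial_\gamma=\textstyle\sum_i\gamma_i\partial_i.$$

For a differential operator $\mathcal D$, write $\langle\mathcal D\rangle=E[\mathcal D\bar g]$. All derivatives are understood to be moved onto the Gaussian density by integration by parts. No smoothness of $g$ is needed.

Let $\mathcal D$ be homogeneous of order $p$, with a constant coefficient array of Euclidean norm $|\mathcal D|$. Then $E\mathcal D\varphi=E[\varphi H]$ for a Hermite polynomial $H$ with $EH^2\le p!\,M^{2p}|\mathcal D|^2$. This holds because the covariance of $Z$ given $y$ is at least $M^{-2}I$. Consequently, in any rotated coordinates,

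$$|E\mathcal D\varphi|\le C|\mathcal D|\,(E\varphi^2)^{1/2}. \tag{C.2}$$

Now let $\mathcal P(\mathbf i)$ be a product of $n$ factors of type $D_i$ or $D_{ij}$ and at most three factors of type $\partial_i$ or $\partial_\gamma$. Suppose that every entry of the index tuple $\mathbf i$ appears in it. The operator $\sum_{\mathbf i}\phi(\mathbf i)\mathcal P(\mathbf i)$ has a coefficient array with squared norm at most $CT^n\sum\phi^2$. By (C.2) and duality,

$$\sum_{\mathbf i}\langle\mathcal P(\mathbf i)\rangle^2\le CT^n. \tag{C.3}$$

Let $\mathcal I=\{i:\gamma_i^2\le\delta^2\}$. Its complement has at most $M\sqrt T$ elements. Call a tuple *admissible* if its entries are distinct and lie in $\mathcal I$. For $0\le m\le k$ and admissible tuples, define

$$F_m(i_0,\dots,i_m)=\langle\partial_{i_0}D_{i_0i_1}\cdots D_{i_{m-1}i_m}D_{i_m}\rangle,$$

$$G_m(i_0,\dots,i_{m-1};q)=\langle\partial_{i_0}D_{i_0i_1}\cdots D_{i_{m-1}q}\rangle,\qquad G_0(q)=\langle\partial_q\rangle=Eb_q.$$

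In $G_m$, the terminal index $q$ is any index outside the tuple, whether or not it lies in $\mathcal I$.

For an array $\Phi$ indexed by admissible $n$-tuples, and possibly by a terminal index, put $\|\Phi\|^2=T^{-n}\sum\Phi^2$. The number of admissible $n$-tuples is within a factor $C$ of $T^n$. By (C.3), $\|F_m\|$ and $\|G_m\|$ are at most $C$.

**Step 3: Long paths vanish.** We claim that

$$\|F_k\|+\|G_k\|\le CT^{-1/2}. \tag{C.4}$$

Take an array $\phi$ with $\sum\phi^2=1$. Let $\mathcal D$ be the $\phi$-weighted sum of the operators that define $F_k$, or of those that define $G_k$. Each of these operators involves $k+1$ distinct indices. Each index occurs in two derivatives, except for the terminal index $q$, which occurs in one. Mark one occurrence of each index, in a fixed position.

When $\mathcal D$ is applied to $g^U$, a derivative in column $i$ becomes $\sum_aU_{ai}$ times the derivative in observed column $a$. Write $\mathcal D=\mathcal D_U'+\mathcal D_U''$, where $\mathcal D_U'$ collects the terms whose $k+1$ marked derivatives fall on distinct observed columns. By (2), $\mathcal D_U'$ annihilates $g$.

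The coefficient array is the product of an array over dates and an array over columns. The former has squared norm at most $CT^n$, with $n=k+1$ for $F_k$ and $n=k$ for $G_k$. Consider the part of the column array in which two given marked derivatives fall on the same observed column.

If they belong to nonterminal indices $i_j$ and $i_l$, then every index still occurs in some other derivative. Orthonormality of the columns of $U$ shows that this part has squared norm

$$\sum\phi^2\sum_aU_{ai_j}^2U_{ai_l}^2 .$$

If they belong to $i_j$ and the terminal index, its squared norm is

$$\sum_{\mathbf i}\sum_aU_{ai_j}^2\Big(\sum_q\phi(\mathbf i;q)U_{aq}\Big)^2 .$$

For orthogonal vectors $v$ and $w$,

$$\int\sum_a(Uv)_a^2(Uw)_a^2\,dU=\frac{|v|^2|w|^2}{N+2}.$$

Both expressions therefore have mean $1/(N+2)$. Summing over pairs of marked derivatives gives $\int|\mathcal D_U''|^2\,dU\le CT^n/N$. By (C.2) and the Cauchy–Schwarz inequality, $\langle\mathcal D\rangle^2\le CT^n/N$. Maximizing over $\phi$ proves (C.4).

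**Step 4: Consequences of invariance.**

For $p\ne q$, let

$$L=\sum_{t=1}^{T+1}\Big(x_{tp}\frac{\partial}{\partial x_{tq}}-x_{tq}\frac{\partial}{\partial x_{tp}}\Big)$$

be the generator of rotations in the $(p,q)$ plane. Invariance of $\bar g$ gives $\langle\mathcal DL\rangle=0$ for every constant-coefficient $\mathcal D$. To see this, integrate $\bar g$ against a rotated derivative of the Gaussian density. The integral does not depend on the angle. It may be differentiated at angle zero, because $\bar g$ is square integrable and the relevant density ratios have a square integrable envelope for small angles.

Gaussian integration by parts gives $\langle L\mathcal D\rangle=\langle(K+K_0)\mathcal D\rangle$, where

$$K=(\omega_p-\omega_q)D_{pq}+\gamma_pD_q-\gamma_qD_p,$$

$$K_0=(\omega_p-\omega_q)\partial_p\partial_q+(\gamma_p\partial_q-\gamma_q\partial_p)\partial_\gamma .$$

Here $K$ comes from the first $T$ dates and $K_0$ from date $T+1$. Hence

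$$\langle\mathcal DL-L\mathcal D\rangle+\langle(K+K_0)\mathcal D\rangle=0. \tag{C.5}$$

The commutator acts on one derivative at a time. It replaces a derivative in column $p$ by the same derivative in column $q$, and one in column $q$ by minus that in column $p$.

First take the operator that defines $F_m$, for $m<k$. At one position of the path, give the left occurrence of the index the value $p$ and the right occurrence the value $q$. Let all $m+2$ indices form an admissible tuple. With this $\mathcal D$, (C.5) reads

$$F_m(\dots p\dots)-F_m(\dots q\dots)-(\omega_p-\omega_q)F_{m+1}(\dots p,q\dots)=\langle(\gamma_pD_q-\gamma_qD_p+K_0)\mathcal D\rangle. \tag{C.6}$$

Next take the operator $\mathcal D$ that defines $G_m(\mathbf i;p)$, with $(\mathbf i,p)$ admissible. Let $q$ be any other index. Then (C.5) reads

$$G_m(\mathbf i;q)-\gamma_qF_m(\mathbf i,p)+(\omega_p-\omega_q)G_{m+1}(\mathbf i,p;q)=-\langle(\gamma_pD_q+K_0)\mathcal D\rangle. \tag{C.7}$$

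Both right-hand sides have norm $O(\delta)$. They are indexed by admissible $n$-tuples, with $n=m+2$ in (C.6) and $n=m+1$ in (C.7), where $q$ is terminal. In each case $\mathcal D$ has $n-1$ factors of type $D$.

A term with an additional factor $D$ is multiplied by some $\gamma_i$ with $i\in\mathcal I$. By (C.3), its norm is $O(\delta)$. A term from $K_0$ has only $n-1$ factors of type $D$. By (C.3) and $\sum_q\gamma_q^2\le M$, its norm is $O(T^{-1/2})$.

**Step 5: A polynomial emerges.**

For a polynomial $f$, define

$$F_m^f=f[\omega_{i_0},\dots,\omega_{i_m}],\qquad G_m^f=\gamma_q\,f[\omega_{i_0},\dots,\omega_{i_{m-1}},\omega_q].$$

By (4), these arrays make the left-hand sides of (C.6) and (C.7) exactly zero. We claim that some $f$ of degree below $k$, with coefficients bounded by $C$, satisfies

$$\|F_m-F_m^f\|+\|G_m-G_m^f\|\le C\delta,\qquad0\le m\le k. \tag{C.8}$$

We argue downward in $m$. By (C.4), the choice $f=0$ works at order $k$. Suppose that $f$ works at all orders above $m$, and write $\tilde F=F-F^f$ and $\tilde G=G-G^f$.

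By (C.6), replacing one entry of a uniformly drawn admissible tuple by a fresh random index changes $\tilde F_m$ by $O(\delta)$ in root mean square. Two disjoint random tuples are joined by $m+1$ such replacements. Two independent tuples can be compared through a third, drawn disjoint from both. Hence $\|\tilde F_m-c_m\|\le C\delta$, where $c_m$ is the mean of $\tilde F_m$. By Step 2, $|c_m|\le C$.

Now (C.7) shows that $\tilde G_m(\mathbf i;q)-\gamma_q\tilde F_m(\mathbf i,p)$ has norm $O(\delta)$. For each $(\mathbf i,q)$ there are at least $T/C$ choices of $p$. Since $\sum_q\gamma_q^2\le M$, it follows that $\|\tilde G_m-c_m\gamma_q\|\le C\delta$.

Replace $f(x)$ by $f(x)+c_mx^m$. This adds $c_m$ to the divided differences of order $m$ and leaves those of higher order unchanged. The induction is complete.

**Step 6: The variance cost.**

Write column $i$ of $X$ as $\gamma_iy+\sqrt{\omega_i}\,\zeta_i$, where the $\zeta_i\sim N(0,I_T)$ are independent. Put $B_i=\zeta_i\zeta_i'-I$. Integration by parts gives

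$$F_m=\frac{E[\,b_{i_0}\,\zeta_{i_0}'B_{i_1}\cdots B_{i_m}y\,]}{\sqrt{\omega_{i_0}}\;\omega_{i_1}\cdots\omega_{i_m}},\qquad G_m=\frac{E[\,b_{i_0}\,\zeta_{i_0}'B_{i_1}\cdots B_{i_{m-1}}\zeta_q\,]}{\sqrt{\omega_{i_0}\omega_q}\;\omega_{i_1}\cdots\omega_{i_{m-1}}},$$

the latter for $m\ge1$. Since $EB_i^2=(T+1)I$, the two Hermite polynomials have variances $|y|^2(T+1)^m$ and $T(T+1)^{m-1}$.

Fix $i_0$. These polynomials have mean zero. Two of them are orthogonal unless they have the same degree in every $\zeta_i$, that is, unless they differ only in the order of the $B_i$.

In that case apply Wick's formula. Regard each inner product $\zeta_i'\zeta_j$ as an edge, so that each polynomial has $m$ edges. A pairing contributes a factor $T$ for each closed cycle, and a factor $|y|^2$ if $y$ is present. Each cycle uses at least one edge of each polynomial. There can thus be $m$ cycles only if the two paths have the same edges. Distinct orderings therefore have correlation $O(1/T)$.

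The correlation matrix of these polynomials is consequently block diagonal, with blocks of size at most $k!$, and has norm $1+O(1/T)$. Apply Bessel's inequality to each $b_i$, multiply by $\omega_i$ and sum. This gives

$$E\,b'\Omega b\ \ge\ (1-C\delta)\sum_{m<k}\Big\{\sum F_m^2\prod_{a=0}^{m}\frac{\omega_{i_a}^2}{T}+\sum G_m^2\,\omega_q\prod_{a=0}^{m-1}\frac{\omega_{i_a}^2}{T}\Big\}.$$

By (C.8), replacing $(F,G)$ by $(F^f,G^f)$ changes the right side by $O(\delta)$. The resulting sum is (5), except that tuples with a repeated index, or with a nonterminal index outside $\mathcal I$, are missing. Their total weight is $O(T^{-1/2})$, and the divided differences of $f$ are bounded by $C$. Thus

$$E\,b'\Omega b\ge\|f\|_T^2-C\delta .$$

The case $m=0$ of (C.8) also gives $\gamma'Eb=\gamma'f(\Omega)\gamma+O(\delta)$. Substituting both into (C.1) yields the lower bound $V_k-C\delta$. ∎

## D Proof of Theorem 3(ii) and (iii)

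Put $n=T-1$ and

$$v=X'y/|y|^2,\qquad A=X'(I-yy'/|y|^2)X/n .$$

Given $y$, we have $v\sim N(\gamma,\Omega/|y|^2)$. The matrix $A$ is independent of $(y,v)$ and is distributed as the sample second moment of $n$ draws from $N(0,\Omega)$.

Since $TS=nA+|y|^2vv'$ and $s$ is proportional to $v$, we have $\mathcal K_k(A,v)=\mathcal K_k(S,s)$. For a nonrandom polynomial $q$ of degree below $k$, each monomial of $x_{T+1}'q(A)v$ involves at most $k$ predictors. This forecast is thus a $k$-variable combination, and its error does not depend on $U$.

**Moments of $A$.** The following is a standard resolvent calculation (compare Ledoit and Péché (2011)), carried out with formal power series. Let

$$Q(z)=(z-A)^{-1}=\sum_{j\ge0}A^jz^{-j-1}.$$

We need only the coefficients up to an order depending on $k$. Write $\approx$ when these agree up to $O(1/T)$ in operator norm. The required moments of $\|A\|$ are at most $C$. By the Gaussian Poincaré inequality, $n^{-1}\operatorname{tr}A^j$ and $n^{-1}\operatorname{tr}\Omega A^j$ have variance $O(T^{-2})$.

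Use subscripts for evaluation at $z_1$ and $z_2$. Integration by parts in the middle factor of $Q_1AQ_2$ gives

$$\begin{aligned}E[Q_1AQ_2]=E\Big[Q_1\Omega Q_2&+\tfrac1n\operatorname{tr}(\Omega Q_1)\,Q_1AQ_2+\tfrac1n\operatorname{tr}(AQ_2)\,Q_1\Omega Q_2\\&+\tfrac1nQ_1\Omega(Q_1+Q_2)AQ_2\Big].\end{aligned}$$

With $a=n^{-1}E\operatorname{tr}\Omega Q$ and $\psi=1+n^{-1}E\operatorname{tr}AQ$, this becomes

$$(1-a_1)\,E[Q_1AQ_2]\approx\psi_2\,E[Q_1\Omega Q_2]. \tag{D.1}$$

The leading coefficient in $1/z_1$ gives $E[AQ]\approx\psi\,\Omega\,EQ$. Taking traces shows that $(1-a)\psi\approx1$. Set $u=z/\psi$. Since $AQ=zQ-I$, we obtain

$$\psi\,EQ\approx(u-\Omega)^{-1},\qquad z=u\psi\approx u+\frac1n\sum_i\frac{\omega_iu}{u-\omega_i}. \tag{D.2}$$

In particular,

$$\frac{z_1-z_2}{u_1-u_2}\approx1-\frac1n\sum_i\frac{\omega_i^2}{(u_1-\omega_i)(u_2-\omega_i)}.$$

Combine these relations with (D.1) and the identity $Q_1AQ_2=(z_2Q_2-z_1Q_1)/(z_1-z_2)$. The result is

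$$E[\psi_1Q_1\,\Omega\,\psi_2Q_2]\approx\Omega(u_1-\Omega)^{-1}(u_2-\Omega)^{-1}\sum_{m\ge0}\Big(\frac1n\sum_i\frac{\omega_i^2}{(u_1-\omega_i)(u_2-\omega_i)}\Big)^m. \tag{D.3}$$

Re-expand $\psi Q=\sum_jp_j(A)u^{-j-1}$. Each $p_j$ is a nonrandom monic polynomial of degree $j$, with coefficients bounded by $C$.

**Part (ii).** For $f(x)=\sum_{j<k}f_jx^j$, put $\hat b_f=\sum_{j<k}f_jp_j(A)v$. The divided difference of $x\mapsto(u-x)^{-1}$ at $a_0,\dots,a_m$ is $\prod_l(u-a_l)^{-1}$. Also $Evv'=\gamma\gamma'+\Omega/(T-2)$. Reading off coefficients in (D.2) and (D.3), we obtain, for $|f_j|\le C$,

$$E\,\gamma'\hat b_f=\gamma'f(\Omega)\gamma+O(1/T),\qquad E\,\hat b_f'\Omega\hat b_f=\|f\|_T^2+O(1/T). \tag{D.4}$$

Both random variables have variance $O(1/T)$. Given $A$, this follows from the variances of linear and quadratic forms in $v$. For the dependence on $A$, it follows from the Poincaré inequality. The conditional forecast error of $\hat b_f$ is $(1-\gamma'\hat b_f)^2+\hat b_f'\Omega\hat b_f$. Its mean therefore equals the objective in (6) up to $O(1/T)$.

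It remains to bound the coefficients of the minimizer. In (5), the term of order $m$ carries total weight at least $1/C$. The divided differences in that term equal $f_m+O(\sum_{j>m}|f_j|)$. Downward induction on $m$ gives

$$\sum_jf_j^2\le C\|f\|_T^2. \tag{D.5}$$

The minimizer in (6) has $\|f\|_T\le1$, so (D.4) applies to it. This proves (ii).

**Part (iii).** Apply the preceding calculation to the first $T-T_0$ observations. By (5), this change of sample size alters $V_k$ by $O(T^{-1/2})$.

The conditional error of $\hat b_f$ is a quadratic function of $(f_0,\dots,f_{k-1})$. By (D.4), the variance bounds and polarization, its coefficients are within $O(T^{-1/2})$ in root mean square of those in (6). By (D.5), the Hessian in (6) is at least $I/C$. Outside an event of probability $O(1/T)$, the random Hessian is at least half as large. There the two minima differ by at most $C$ times the difference in coefficients. Both minima always lie in $[0,1]$.

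Hence $EL^*=V_k+O(T^{-1/2})$, with $L^*$ as in Appendix B. Equation (B.1) gives the first claim.

Finally, let $b^*$ attain $L^*$. For any $b$ in the same PLS space, the conditional error equals $L^*+(b-b^*)'\Sigma(b-b^*)$. Both Algorithm 1 and the combination of part (ii), built from the first $T-T_0$ observations, have error $EL^*+O(T^{-1/2})$. Each is thus at mean squared distance $O(T^{-1/2})$ from $x_{T+1}'b^*$, and hence from the other. ∎
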